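# Minimal Numbers of Measurements for $l_0$ Problems with Equality and Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many measurements are needed to determine every $s$-sparse vector $x\in R^n$ with $e^Tx=d$ and $0\le x\le u$, where $0<d<su$. For linear measurements the answer is exactly $2s-\lceil d/u\rceil$ once $n$ is large enough in terms of $s$ and $d/u$. This number suffices for every $n$, even if $x\ge0$ is dropped, and a thresholding algorithm recovers $x$ from the measurements of an explicit matrix in $O(ns^3)$ arithmetic operations. For fixed $s$ and $d/u$, a second matrix of the same size amplifies noise by a factor only polynomial in $n$. For arbitrary continuous measurements and $n\ge 2s+1$, the exact number is $\max\{2s-\lfloor d/u\rfloor-2,\ 2s-2\lceil d/u\rceil+1\}$. Hence, for large $n$, nonlinear measurements do better than linear ones precisely when $d>u$.

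**Keywords** $l_0$ constraints, box constraints, compressed sensing, minimal number of measurements, Prony's method

**MSC(2010)** 90C26, 94A12, 52C35

## 1 Introduction

Sparse vectors that arise in applications often obey side constraints. In index tracking, for instance, the weights of a portfolio add up to a given budget and no weight may exceed a cap. Zhao, Xu and Li [1] studied the resulting problem

$$\min_{x\in\Omega}\|y-Ax\|_2^2,\qquad \Omega=\{x\in R^n:\ e^Tx=d,\ 0\le x\le u,\ \|x\|_0\le s\},\tag{1.1}$$

where $A\in R^{m\times n}$ and $e$ is the vector of ones. They proposed adaptive projected gradient thresholding (APGT) methods, and compared algorithms by the number of measurements at which exact recovery sets in. Their guarantee for the constant step method is stated under $\delta_{3s}<1/\sqrt3$, which forces $m\ge3s$ when $n\ge 3s$. We ask about the model itself: what is the least $m$ for which some $A$ determines every $x\in\Omega$ from $Ax$? The known budget $d$ is not counted as a measurement.

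Earlier work on such counts is of three kinds. The first kind treats all sparse vectors. Here $2s$ linear measurements are necessary and sufficient, and Prony's method decodes them [2, Section 2.2]. Nonnegativity makes decoding possible by linear programming [3, 4], but it does not lower the count. The budget saves one measurement, and the van Kampen–Flores theorem [5] shows that without a cap nothing more can be saved. Algorithms for the sparse simplex are given in [6, 7]. The second kind gives up uniformity, and recovers almost every sparse vector from $s+1$ measurements [8]. The third kind restricts the nonzero values, for example to integers, in which case one measurement can suffice [9]. None of these covers the cap in (1.1). The set $\Omega$ is a continuum, and for $d\le(s-1)u$ its vectors have arbitrarily small nonzero entries.

We show that the cap and the budget together save exactly $\lceil d/u\rceil$ linear measurements when $n$ is large, although the cap alone saves none. For example, with $s=25$, $d=1$ and $u=0.05$, the count falls from $49$ to $30$. Assuming $0<d<su$, we prove the following.

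- For every $n$, an explicit matrix with $2s-\lceil d/u\rceil$ rows admits exact recovery in $O(ns^3)$ operations (Theorem 2.3).
- For fixed $s$ and $d/u$, another matrix of this size has noise amplification polynomial in $n$ (Theorem 2.6).
- For $n\ge n_0(s,d/u)$, no matrix with fewer rows is injective on $\Omega$ (Theorem 3.3).
- For $n\ge2s+1$, the least number of continuous measurements is $\max\{2s-\lfloor d/u\rfloor-2,\ 2s-2\lceil d/u\rceil+1\}$ (Theorem 4.1).

Several ideas are borrowed. Geometric nodes are standard in sparse interpolation [10], and geometric weights were used in [11] to prevent cancellation in signals of bounded dynamic range. Our decoder imitates errors-and-erasures decoding [12], except that the erased positions must first be found. The stable matrix samples a self-affine curve of de Rham's type [13], and uses initial minors as free parameters, as in total positivity [14]. The linear lower bound passes to a homogeneous subsequence by Ramsey's theorem, a method developed for point sequences in [15, 16]. The continuous upper bound shrinks $\Omega$ towards a spine, a standard device in topology; see [17] for a related drop in embedding dimension.

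Section 2 gives the two constructions, and Section 3 gives the matching lower bound. Section 4 treats continuous measurements. Section 5 lists what remains open.

### 1.1 Notations

After dividing by $u$, we assume from now on that $u=1$ and $0<d<s\le n$. (If $d=s$, then $\Omega$ is finite and one measurement is enough.) Put

$$k=\lceil d\rceil,\qquad r=s-k,\qquad \varphi=d-k+1\in(0,1],\qquad \gamma=\frac{\varphi}{r+1}.$$

The linear upper bounds are proved on the larger set

$$\Omega^{\pm}=\{x\in R^n:\ e^Tx=d,\ x\le1,\ \|x\|_0\le s\}\supset\Omega.$$

We write $x_+$ and $x_-$ for the positive and negative parts of $x$, $x_J$ for its restriction to $J$, and $e_j$ for the standard basis vectors. Given $A$, we denote by $B$ the matrix obtained by placing the row $e^T$ on top of $A$. It has $N=m+1$ rows, and $B_I$ is its submatrix with columns in $I$, taken in increasing order.

## 2 Recovery from $2s-k$ linear measurements

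Throughout this section $m=2s-k=k+2r$.

### 2.1 Algorithm

We first record the consequence of the constraints on which both constructions rest.

**Lemma 2.1.** *Every $x\in\Omega^\pm$ satisfies $\|x\|_\infty\le s$ and $\|x\|_1\le2s$, and has at least $k$ entries that are at least $\gamma$. In particular, at most $r$ indices satisfy $0<|x_i|<\gamma$.*

*Proof.* We have $\|x_-\|_1<\|x_+\|_1\le s$, which gives the norm bounds. If at most $k-1$ entries were at least $\gamma$, then $e^Tx<(k-1)+(r+1)\gamma=d$. □

Fix an integer $M\ge12s/\gamma$, and define

$$t_i=M^i,\qquad A_{pi}=t_i^{\,p}\qquad(1\le p\le m,\ 1\le i\le n).\tag{2.1}$$

Given $y=Ax$, put $y_0=d$. For a polynomial $P(t)=\sum_pP_pt^p$ of degree at most $m$, we can compute

$$\langle P\rangle:=\sum_{p=0}^mP_py_p=\sum_{i=1}^nx_iP(t_i).$$

The algorithm has two parts. The first sweeps down the indices and finds $k$ elements of the support, using up one measurement for each. The second applies Prony's method to the remaining entries.

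**Sweep thresholding algorithm.** Set $E=\emptyset$, $L=n$ and $\nu=3s/M$.

1) Let $W(t)=(t/t_L)\prod_{j\in E}(1-t/t_j)$, and form

$$H=\big(\langle W(t)(t/t_L)^{a+b}\rangle\big)_{0\le a,b\le r},\qquad R_L=\min_{q\in R^{r+1}}\big\{\|Hq\|_2^2+\|q-e_0\|_2^2\big\}.$$

If $R_L>\nu^2$, add $L$ to $E$.

2) If $|E|<k$, set $L\leftarrow L-1$ and go to step 1).

3) Form $H'=\big(\langle t^{a+b}\prod_{j\in E}(t-t_j)\rangle\big)_{0\le a,b\le r}$ and find $q\ne0$ with $H'q=0$. Put $S=E\cup\{i:\sum_aq_at_i^a=0\}$.

4) Return the vector $z$ supported on $S$ that solves $\sum_{i\in S}z_it_i^p=y_p$ for $0\le p<|S|$.

**Remarks**

(i) In step 1) we have $|E|\le k-1$. Thus all polynomials in steps 1) and 3) have degree at most $k+2r=m$.

(ii) The subproblem in step 1) has the closed form $R_L=1-e_0^T(I+H^2)^{-1}e_0$.

### 2.2 Precise recovery from accurate measurements

The next lemma shows that undetected entries above $L$ do not disturb the test.

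**Lemma 2.2.** *Let $x\in\Omega^\pm$ and $y=Ax$. Suppose that in step 1) the set $Z=\{i>L:\ x_i\ne0,\ i\notin E\}$ has at most $r$ elements. If $x_L=0$, then $R_L\le\nu^2$. If $|x_L|\ge\gamma$, then $R_L>\nu^2$.*

*Proof.* Put $\tau_i=t_i/t_L=M^{i-L}$. Let $q^*\in R^{r+1}$ be the coefficient vector of $Q(\tau)=\prod_{j\in Z}(1-\tau/\tau_j)$. Since $M\ge12$,

$$\|q^*-e_0\|_1\le\exp\Big(\frac1{M-1}\Big)-1\le\frac2M .$$

We have $(Hq^*)_a=\sum_ix_iW(t_i)Q(\tau_i)\tau_i^a$, and every term with $i>L$ vanishes. For $i\le L$ we have $W(t_i)Q(\tau_i)=c_i\tau_i$, where

$$c_i=\prod_{j\in E\cup Z}(1-t_i/t_j)\in(0,1],\qquad c_L\ge1-\frac1{M-1}\ge\frac{10}{11}.$$

Therefore

$$Hq^*=c_Lx_Le+\eta,\qquad \|\eta\|_1\le\sum_{a\ge0}\frac{s}{M^{a+1}-1}\le\frac{2s}M=\frac{2\nu}3.\tag{2.2}$$

If $x_L=0$, the choice $q=q^*$ gives $R_L\le8s^2/M^2<\nu^2$.

Now let $|x_L|\ge\gamma$, and suppose that $R_L\le\nu^2$. Then some $q$ satisfies $\|Hq\|_2\le\nu$ and $\|q-e_0\|_2\le\nu$. Since $\nu\le\gamma/4\le1/(4r+4)$, we have $e^Tq\ge3/4$ and $\|q\|_2\le5/4$. By (2.2) and the symmetry of $H$,

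$$\frac{15}{22}\gamma\le|c_Lx_Le^Tq|\le|(q^*)^THq|+|\eta^Tq|\le\frac76\nu+\frac56\nu\le\frac\gamma2,$$

which is a contradiction. □

**Theorem 2.3.** *Let $A$ be the matrix (2.1) with $2s-k$ rows. The sweep thresholding algorithm recovers every $x\in\Omega^\pm$ from $y=Ax$ in $O(ns^3)$ exact arithmetic operations.*

*Proof.* We claim that, at each entry into step 1), $E\subset Supp(x)$ and $E$ contains every $i>L$ with $|x_i|\ge\gamma$. This holds at the start. Whenever it holds, Lemma 2.1 gives $|Z|\le r$, so Lemma 2.2 preserves it. At least $k$ entries are at least $\gamma$. Hence the sweep stops with $|E|=k$ before the indices are exhausted.

Let $Z'=Supp(x)\setminus E$, so that $|Z'|\le r$. Then $H'=VDV^T$, where $V=(t_i^a)_{0\le a\le r,\,i\in Z'}$ has independent columns and $D$ is diagonal and nonsingular. Thus $H'$ is singular, and $H'q=0$ implies $V^Tq=0$. The polynomial $\sum_aq_at^a$ therefore vanishes at $t_i$ for all $i\in Z'$, and it has at most $r$ roots. Hence $Supp(x)\subset S$ and $|S|\le s$. The Vandermonde system in step 4) then has the unique solution $x$.

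Each of the at most $n$ passes through step 1) costs $O(s^3)$ operations. Steps 3) and 4) cost $O(ns+s^3)$. □

### 2.3 Approximate recovery from flawed measurements

The entries of (2.1) are exponentially large in $n$. We now show that the saving does not depend on exponential precision.

Call $B$ *$\varepsilon$-paired* if it has two properties. First, all its $N\times N$ minors are nonzero. Second, for every set $I$ of $N+1$ columns, the third largest of the numbers $|\det B_{I\setminus\{i\}}|$, $i\in I$, is at most $\varepsilon$ times the largest.

**Lemma 2.4.** *Let $n\ge N=2s-k+1$, and let $B$ be $\varepsilon$-paired with $\varepsilon=\gamma/(8s)$. Put $\sigma=\min_{|I|=N}\sigma_{min}(B_I)$. Then*

$$\|A(x-x')\|_2\ge\varepsilon\sigma\|x-x'\|_2\qquad\forall x,x'\in\Omega^\pm.$$

*Proof.* Let $h=x-x'$, so that $\|Ah\|_2=\|Bh\|_2$ and $\|h\|_1\le4s$. Let $S,S'$ be the supports of $x,x'$, and put $T=S\cup S'$. The claim is immediate if $|T|\le N$, so let $|T|=N+t$ with $t\ge1$. By Lemma 2.1, the number of $i\in T$ with $|h_i|<\gamma$ is at most

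$$|S\cap S'|+(|S|-k)+(|S'|-k)\le4s-2k-|T|=N-t-2.\tag{2.3}$$

Choose $I\subset T$ with $|I|=N$ that maximizes $|\det B_I|$. For $j\in T\setminus I$, write the $j$th column of $B$ as $b_j=\sum_{i\in I}c_{ij}b_i$. By Cramer's rule and pairing, $|c_{ij}|\le\varepsilon$ for all but at most one $i\in I$. Hence at least $N-t$ indices $i\in I$ satisfy $|c_{ij}|\le\varepsilon$ for all $j\in T\setminus I$. By (2.3), one of them has $|h_i|\ge\gamma$.

Now $Bh=B_Ig$, where $g_i=h_i+\sum_{j\in T\setminus I}c_{ij}h_j$. For the index just found, $|g_i|\ge\gamma-4s\varepsilon=\gamma/2$. Therefore $\|Bh\|_2\ge\sigma\gamma/2\ge\varepsilon\sigma\|h\|_2$. □

**Lemma 2.5.** *Let $N\ge2$ and $0<\varepsilon<1$. There are constants $K,c>0$ with the following property. For every $D$ with $2^D\ge N$, there is an $\varepsilon$-paired $N\times2^D$ matrix with first row $e^T$, columns of norm at most $K$, and all $N\times N$ minors at least $c^D$ in absolute value.*

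*Proof.* (1) *Construction.* Index coordinates by $0,\dots,N-1$, and let $\theta=\varepsilon/4$. For $a,b\ge0$ with $a+b\le N$, put

$$g(a,b)=a\,2^{N-a-b}\ \text{ if }a,b\ge1,\qquad g(a,b)=0\ \text{ otherwise}.$$

Choose a lower triangular matrix $U$ with unit diagonal whose minor $G(a,b)$, on rows $a,\dots,a+b-1$ and columns $0,\dots,b-1$, equals $\theta^{g(a,b)}$. Such a matrix exists. Indeed, $G(a,0)=G(0,b)=1$ automatically. For $a,b\ge1$, the entry $U_{a+b-1,b-1}$ occurs in $G(a,b)$ with coefficient $G(a,b-1)\neq0$. So the entries can be chosen column by column, from top to bottom.

Let $\Lambda=\mathrm{diag}(1,\lambda,\dots,\lambda^{N-1})$, where $\lambda>0$ is small and will depend only on $N$ and $\varepsilon$. Put $T_0=\Lambda$ and $T_1=U\Lambda$. The columns of $B$ are

$$b_w=T_{w_1}\cdots T_{w_D}e_0,\qquad w\in\{0,1\}^D,$$

in lexicographic order. Since $e_0^TT_j=e_0^T$, the first row is $e^T$.

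(2) *The minors.* For a set $I$ of words, let $n_v$ be the number of words in $I$ with prefix $v$. For $q=|I|\le N$, define

$$P(I)=\sum_{v\neq\emptyset}\binom{n_v}2,\qquad\Gamma(I)=\sum_{|v|<D}g(n_{v0},n_{v1}),\qquad X(I)=\bigwedge_{w\in I}b_w .$$

Let $\psi(I)$ be the coefficient of $\omega_q=e_0\wedge\dots\wedge e_{q-1}$ in $X(I)$. Empty wedge products equal $1$, and matrices act on wedge products in the usual way. Put

$$K=2\max_{a+b\le N}\frac{\|\omega_a\wedge U\omega_b\|_2+1}{G(a,b)}.$$

We claim that, for small $\lambda$ and all $D\ge0$,

$$\|X(I)\|_2\le K\psi(I),\qquad\psi(I)=\xi\,\lambda^{P(I)}\theta^{\Gamma(I)},\tag{2.4}$$

where $\xi$ is a product of at most $\max\{q-1,0\}$ factors in $[2^{-1/N},2^{1/N}]$. In particular, $1/2\le\xi\le2$.

The case $D=0$ is trivial. For the induction step, write $I=0I_0\cup1I_1$ with $|I_0|=a$ and $|I_1|=b$. The matrix $\Lambda$ multiplies $\omega_a$ by $\lambda^{\binom a2}$, and multiplies every other basis vector of degree $a$ by a higher power of $\lambda$. Hence the induction hypothesis gives

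$$X(I)=\lambda^{\binom a2+\binom b2}\psi(I_0)\psi(I_1)\,\Psi,\qquad\Psi=(\omega_a+\zeta_0)\wedge U(\omega_b+\zeta_1),$$

where $\zeta_0\perp\omega_a$, $\zeta_1\perp\omega_b$ and $\|\zeta_j\|_2\le K\lambda$. If $K\lambda\le1$, then $\|\Psi-\omega_a\wedge U\omega_b\|_2\le C_1K\lambda$, with $C_1$ depending only on $U$. Take $\lambda$ so small that also

$$C_1K\lambda\le(1-2^{-1/N})\min_{a,b}G(a,b).$$

The coefficient of $\omega_q$ in $\omega_a\wedge U\omega_b$ is $G(a,b)$. So its coefficient in $\Psi$ is $G(a,b)$ times a factor in $[2^{-1/N},2^{1/N}]$. This factor is exactly $1$ when $a=0$ or $b=0$, because $U$ is lower triangular with unit diagonal. Moreover, $\|\Psi\|_2\le\|\omega_a\wedge U\omega_b\|_2+1\le KG(a,b)/2$. This proves (2.4).

We have $0\le\Gamma(I)\le N2^N$ and $P(I)\le DN^2$. Require also that $\lambda\le\theta^{N2^N+1}$. Then (2.4) with $q=1$ bounds the columns by $K$, and (2.4) with $q=N$ bounds the minors below by $\lambda^{(N^2+2)D}$.

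(3) *Pairing.* Let $|I|=N+1$. For $w\in I$, let $p(w)$ be the sum, over the other words $w'\in I$, of the length of the longest common prefix of $w$ and $w'$. Then $P(I\setminus\{w\})=P(I)-p(w)$. Call $w$ *optimal* if it maximizes $p(w)$ and, subject to this, minimizes $\Gamma(I\setminus\{w\})$. If $w^*$ is optimal and $w$ is not, then (2.4) and the choice of $\lambda$ give

$$\psi(I\setminus\{w\})\le4\theta\,\psi(I\setminus\{w^*\})=\varepsilon\,\psi(I\setminus\{w^*\}).$$

It remains to show that at most two words are optimal.

Call two words *twins* if they are the only words of $I$ with some given prefix. A word has at most one twin, and every optimal word $w$ has one. To see this, let $v$ be the longest prefix that $w$ shares with another word, and let $Y$ be the set of other words with prefix $v$. All words of $Y$ continue $v$ with the same letter. So $p(w')\ge p(w)+|Y|-1$ for $w'\in Y$, which forces $|Y|=1$.

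If three words were optimal, two of them, $w<w'$, would not be twins of each other. Let $v$ be their longest common prefix, and put $a=n_{v0}$ and $b=n_{v1}$. Since each of $w,w'$ has its own twin, $a,b\ge2$. In the difference $\Gamma(I\setminus\{w\})-\Gamma(I\setminus\{w'\})$, only $v$ and its extensions contribute. The contribution of $v$ is

$$g(a-1,b)-g(a,b-1)=-2^{N+1-a-b}.$$

Each proper extension of $v$ is a prefix of at most $a+b-2$ words, so its contribution is a multiple of $2^{N+2-a-b}$. The difference is therefore nonzero, and $w,w'$ cannot both be optimal. □

**Theorem 2.6.** *There is a constant $C=C(s,d)$ with the following property. For every $n\ge2s$, some $A\in R^{(2s-k)\times n}$ with columns of norm at most $1$ satisfies*

$$\|A(x-x')\|_2\ge n^{-C}\|x-x'\|_2\qquad\forall x,x'\in\Omega^\pm.$$

*Consequently, for $x\in\Omega$ and any $y$, every global minimizer $\hat x$ of (1.1) satisfies $\|\hat x-x\|_2\le2n^C\|y-Ax\|_2$.*

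*Proof.* Apply Lemma 2.5 with $N=2s-k+1$, $\varepsilon=\gamma/(8s)$ and $D=\lceil\log_2n\rceil$, and keep $n$ columns. For $|I|=N$ we have

$$\sigma_{min}(B_I)\ge\frac{|\det B_I|}{\|B_I\|_2^{N-1}}\ge\frac{c^D}{(K\sqrt N)^{N-1}}.$$

Delete the first row, apply Lemma 2.4, and divide the matrix by $K$. The last assertion follows from $\|y-A\hat x\|_2\le\|y-Ax\|_2$. □

**Remark.** A polynomial loss is unavoidable when $m$ is fixed. By comparison of volumes, two of any $n$ columns in the unit ball of $R^m$ lie within distance $2/(n^{1/m}-1)$. For $n>s$, some pair of points in $\Omega$ differs only by moving weight from one of these two columns to the other.

## 3 Lower bound for linear measurements

We first describe a family of differences of points of $\Omega$.

**Lemma 3.1.** *Let $h\ne0$ with $e^Th=0$, and let $|J|=k-1$. Suppose that $h$ has at most $r+1$ positive and at most $r+1$ negative entries outside $J$, and that*

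$$\tfrac12\|h\|_1-\|h_J\|_1\ge\varphi\|h\|_\infty.\tag{3.1}$$

*Then a positive multiple of $h$ is a difference of two points of $\Omega$.*

*Proof.* Scale $h$ so that the left side of (3.1) equals $\varphi$. Then $\|h\|_\infty\le1$. Put $z=\sum_{i\in J}(1-|h_i|)e_i$. The vectors $z+h_+$ and $z+h_-$ have entries in $[0,1]$, at most $(k-1)+(r+1)=s$ nonzero entries, and sum $k-1+\varphi=d$. Their difference is $h$. □

Next we find a kernel vector of a prescribed shape in any matrix with enough columns.

**Lemma 3.2.** *Let $N\ge2$ and $\kappa>N$. Suppose that $B\in R^{N\times n}$ has first row $e^T$ and no zero $N\times N$ minor. If $n$ is large enough in terms of $N$ and $\kappa$, then $B$ has a kernel vector $h$ supported on indices $i_1<\dots<i_{N+1}$, with $h_{i_p}=(-1)^pc_p$ and $c_p>0$, such that for some $1\le p_0\le N$,*

$$c_{p+1}\ge\kappa c_p\ \ (p<p_0),\qquad \frac1{\sqrt2}<\frac{c_{p_0+1}}{c_{p_0}}<\sqrt2,\qquad c_{p+1}\le\frac{c_p}\kappa\ \ (p>p_0).$$

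*Proof.* For $I=\{i_1<\dots<i_{N+1}\}$, put $c_p(I)=|\det B_{I\setminus\{i_p\}}|$ and $\rho_p(I)=c_{p+1}(I)/c_p(I)$. Call the step $p$ *rising* if $\rho_p\ge\sqrt2$, *falling* if $\rho_p\le1/\sqrt2$, and *flat* otherwise.

Choose an integer $T$ with $2^{T/2}\ge\kappa$. By Ramsey's theorem, for large $n$ there is a set $F$ of $NT+2$ columns with two properties. All $N\times N$ minors within $F$ have the same sign, and the type of each step is the same for all $(N+1)$-subsets of $F$.

Fix $p\le N-1$. Take $N+2$ elements of $F$, and label those in positions $p,\dots,p+3$ by $1,2,3,4$. Let $[ab]$ be the absolute value of the minor formed by the columns labelled $a,b$ and the $N-2$ unlabelled columns. Since the signs agree, the three-term Plücker relation reads

$$[13][24]=[12][34]+[14][23].\tag{3.2}$$

For the set consisting of the labels $a<b<c$ and the unlabelled columns, we have $\rho_p=[ac]/[bc]$ and $\rho_{p+1}=[ab]/[ac]$.

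By (3.2), $[24]/[34]>[12]/[13]$. So a value of $\rho_p$ exceeds a value of $\rho_{p+1}$. Hence the types occur in the order rising, flat, falling.

If steps $p$ and $p+1$ were both flat, then $[12]$ and $[23]$ would exceed $[13]/\sqrt2$, and $[34]$ and $[14]$ would exceed $[24]/\sqrt2$. This contradicts (3.2). So at most one step is flat.

Now let $I$ consist of the elements of $F$ in positions $1,T+1,\dots,NT+1$. Write $I'=I\setminus\{i_p,i_{p+1}\}$, and let $i_p=j_0<\dots<j_T=i_{p+1}$ be consecutive in $F$. The definition of $\rho_p$ gives the telescoping product

$$\rho_p(I)=\prod_{l=0}^{T-1}\rho_p(I'\cup\{j_l,j_{l+1}\}).$$

Thus $\rho_p(I)\ge\kappa$ at rising steps, and $\rho_p(I)\le1/\kappa$ at falling steps.

By Cramer's rule, $h_{i_p}=(-1)^pc_p(I)$ defines a kernel vector. If no step were flat, one $c_p$ would be at least $\kappa>N$ times each of the other $N$. This contradicts $e^Th=0$, so there is exactly one flat step $p_0$. □

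**Theorem 3.3.** *There is $n_0=n_0(s,d)$ such that, for $n\ge n_0$, no matrix with fewer than $2s-k$ rows is injective on $\Omega$. Hence, for such $n$, the minimal number of linear measurements is exactly $2s-k$, both for $\Omega$ and for $\Omega^\pm$. If $d\le s-1$, then $n_0$ can be taken to depend on $s$ only.*

*Proof.* By adding zero rows, we may assume that $m=2s-k-1$, so that $N=2r+k$. The case $N=1$ is trivial. The vectors $h$ with $\|h\|_\infty=1$ that satisfy the hypotheses of Lemma 3.1 for some $J$ form a compact set. The matrices whose kernel meets this set therefore form a closed set. So it suffices to find such an $h$ when $B$ has no zero $N\times N$ minor, because these matrices are dense.

If $r\ge1$, put $\kappa=2s$. If $r=0$, then $\varphi<1$ because $d<s$, and we put $\kappa=2s/(1-\varphi)$. Take $h$ from Lemma 3.2, and call the positions $p_0$ and $p_0+1$ the *peaks*. They carry the two largest values $c_p$. Every other position $q$ has an *inward neighbour* $q'$, one step nearer to the peaks, and $c_{q'}\ge\kappa c_q$.

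Let $W$ be a set of positions carrying the $2r+2$ largest values. Then $W$ is an interval containing both peaks, so $h$ has $r+1$ entries of each sign on $W$. Let $J=\{i_p:p\notin W\}$, which has $k-1$ elements. It remains to check (3.1).

(1) Let $r=0$. Then $\|h_J\|_1\le(k-1)\|h\|_\infty/\kappa\le(1-\varphi)\|h\|_\infty$. Also $\frac12\|h\|_1\ge\|h\|_\infty$, since $e^Th=0$. So (3.1) holds.

(2) Let $r\ge1$. Let $P$ be the parity class of positions containing a largest $c_p$, and let $Q$ be the other class. Let $\mu$ be the largest value at a position of $P\cap W$ that is not a peak. Such a position exists because $|P\cap W|=r+1\ge2$. We claim that

$$c_q\le\mu/\kappa\qquad\forall q\in Q\setminus W.\tag{3.3}$$

The inward neighbour $q'$ of $q$ lies in $P$. If $q'$ is not a peak, then $c_{q'}\le\mu$, and (3.3) follows. If $q'$ is a peak, then it is an endpoint of $W$. Put $\delta=q'-q=\pm1$. Since $|W|\ge4$, both $q'+2\delta$ and $q'+3\delta$ lie in $W$, and the former is a position of $P$ that is not a peak. Hence

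$$c_q\le c_{q'+3\delta}\le c_{q'+2\delta}/\kappa\le\mu/\kappa.$$

This proves (3.3). Since $\frac12\|h\|_1=\sum_{p\in P}c_p$, we obtain

$$\tfrac12\|h\|_1-\|h_J\|_1=\sum_{p\in P\cap W}c_p-\sum_{q\in Q\setminus W}c_q\ge\|h\|_\infty+\mu-\frac{(k-1)\mu}\kappa\ge\|h\|_\infty.$$

So (3.1) holds, and in this case $\kappa$ does not depend on $d$. The matching upper bound is Theorem 2.3. □

The two usual tools of compressed sensing do not give this saving. Part (1) below is the familiar neighbourliness obstruction [3].

**Proposition 3.4.** *(1) If $n\ge2s+1$ and $m\le2s-1$, then for every $A$ some $x\in\Omega$ is not the unique solution of the convex system $Az=Ax$, $e^Tz=d$, $0\le z\le1$.*

*(2) If $m\le2s-2$ and $A$ has independent standard normal entries, then $A$ is injective on $\Omega$ with probability at most $(1-c)^{\lfloor n/(2s)\rfloor}$, where $c=c(s,d)>0$.*

*Proof.* (1) The matrix $B$ has a nonzero kernel vector $h$ with at most $2s+1$ nonzero entries. Replacing $h$ by $-h$ if necessary, we may assume that at most $s$ of them are negative. Let $x$ equal $d/s$ on a set of $s$ indices containing these, and zero elsewhere. Then $x+th$ is another solution for small $t>0$.

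(2) We may assume that $m=2s-2\ge2$. Take a $(2s-1)\times2s$ matrix with first row $e^T$ whose kernel is spanned by $(1,\dots,1,-1,\dots,-1)^T$, with $s$ entries of each sign. Every nearby matrix with the same first row has a nearby kernel vector $h$. Scale $h$ so that $\|h_+\|_1=d$. The nonzero entries of $h_\pm$ are then close to $d/s<1$, so $h_+,h_-\in\Omega$. Thus each block of $2s$ columns destroys injectivity with probability at least some $c>0$. Disjoint blocks are independent. □

## 4 Continuous measurements

We now allow any continuous map $f:\Omega\to R^m$. We use two classical results [5]. The Borsuk–Ulam theorem states that an odd continuous map from the sphere $S^j$ to $R^j$ has a zero. The van Kampen–Flores theorem states that the $r$-skeleton of the $(2r+2)$-simplex has no continuous injection into $R^{2r}$.

**Theorem 4.1.** *Let $n\ge2s+1$. A continuous injection $f:\Omega\to R^m$ exists if and only if*

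$$m\ge\max\{2s-\lfloor d\rfloor-2,\ 2r+1\}.\tag{4.1}$$

*Proof.* (1) *Necessity.* Fix $k-1$ entries at $1$, and distribute the remaining mass $\varphi$ over at most $r+1$ of $2r+3$ further coordinates. This gives a copy in $\Omega$ of the $r$-skeleton of the $(2r+2)$-simplex. Hence $m\ge2r+1$.

For the other bound, put $k'=\lfloor d\rfloor+1\le s$. Take disjoint index sets $J,J'$ of sizes $k'$ and $2(s-k')+1$. Consider the unit sphere of pairs $(g,h)$, where $g\in R^J$, $e^Tg=0$ and $h\in R^{J'}$. It has dimension $2s-k'-1$. Let $\mathrm{med}(h)$ be the median of the entries of $h$, and put $\tilde h=(h-\mathrm{med}(h)e)_+$. Define $x(g,h)$ to be

$$\varepsilon\tilde h\ \text{ on }J',\qquad \varepsilon g+\frac{d-\varepsilon\|\tilde h\|_1}{k'}\,e\ \text{ on }J,\qquad0\ \text{ elsewhere}.$$

The vector $\tilde h$ has at most $s-k'$ nonzero entries, and $0<d/k'<1$. So all these points lie in $\Omega$ for a fixed small $\varepsilon>0$.

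If $m+1\le2s-k'-1$, the odd map

$$(g,h)\mapsto\big(\mathrm{med}(h),\ f(x(g,h))-f(x(-g,-h))\big)$$

has a zero. At this zero, injectivity gives $x(g,h)=x(-g,-h)$. On $J'$ this says $h_+=h_-$, so $h=0$. On $J$ it then gives $g=0$, which is impossible. Hence $m\ge2s-k'-1=2s-\lfloor d\rfloor-2$.

(2) *Sufficiency.* For $x\in\Omega$, let $x_{(k)}\ge\gamma$ be its $k$th largest entry. Define

$$w(x)=(x-x_{(k)}e)_+,\qquad v(x)=x-w(x),\qquad z_\varepsilon(x)=\frac{v(x)+\varepsilon w(x)}{\|v(x)+\varepsilon w(x)\|_1}.$$

For $\varepsilon>0$, the map $z_\varepsilon$ is continuous and preserves supports. It is also injective. Indeed, $v(x)+\varepsilon w(x)$ has $k$th largest entry $x_{(k)}$. So $z_\varepsilon(x)$ determines $v(x)$ and $w(x)$ up to a common factor, and the budget fixes this factor.

For $J\subset S$ with $|J|=k$ and $|S|\le s$, let $V_{J,S}$ be the space of vectors supported on $S$ and constant on $J$. Its dimension is at most $r+1$. Choose $A\in R^{m\times n}$ so that $B$ is injective on

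(a) every coordinate subspace of dimension at most $m+1$;

(b) every sum $V_{J,S}+V_{J',S'}$.

Almost every $A$ has these properties. Indeed, there are finitely many such spaces, and by (4.1) each meets the hyperplane $e^Th=0$ in dimension at most $m$. We claim that $f=Az_\varepsilon$ is injective for all small $\varepsilon>0$.

Suppose not. Then along a sequence $\varepsilon\to0$ there are $x\neq x'$ in $\Omega$ whose images $z=z_\varepsilon(x)$ and $z'=z_\varepsilon(x')$ satisfy $z\ne z'$ and $Bz=Bz'$. Passing to a subsequence, we may assume that $x$ and $x'$ converge, that their supports $S,S'$ are fixed, and that fixed sets $J,J'$ index their $k$ largest entries. By (a) and (4.1), $|S\cup S'|\ge m+2\ge2s-\lfloor d\rfloor$. Hence $|S\cap S'|\le\lfloor d\rfloor$.

The limits of $z$ and $z'$ lie in $V_{J,S}$ and $V_{J',S'}$, and are positive on $J$ and $J'$, respectively. By (b) they coincide. Thus $J\cup J'\subset S\cap S'$. Since $|J|=\lceil d\rceil$, this forces $d=k$ and $J=J'=S\cap S'$.

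Because $d=k$, we have $\sum_{i\in J}(1-x_i)=\|x_{\overline J}\|_1$, where $\overline J$ is the complement of $J$. Therefore

$$\|w(x)\|_1\le k(1-x_{(k)})\le k\|x_{\overline J}\|_1.$$

So $z$ lies within $l_1$ distance $\varepsilon k\|z_{\overline J}\|_1$ of $V_{J,S}$, and the corresponding statement holds for $z'$. The vectors $z_{\overline J}$ and $z'_{\overline J}$ have disjoint supports, so $\|z_{\overline J}\|_1+\|z'_{\overline J}\|_1\le\|z-z'\|_1$. Hence the kernel vector $(z-z')/\|z-z'\|_1$ of $B$ lies within distance $\varepsilon k$ of $V_{J,S}+V_{J,S'}$. A limit point of these unit vectors contradicts (b). □

**Remarks**

(i) For large $n$, the linear count exceeds the continuous count by $0$ if $d\le1$, by $2$ if $d$ is an integer with $d\ge3$, and by $1$ otherwise. So for $d>1$, Theorem 3.3 cannot follow from a purely topological obstruction.

(ii) For every $n\ge2s+1$, Theorems 2.3 and 4.1 determine the linear count to within two.

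(iii) If the budget is dropped, the argument in part (1), with $J=\emptyset$ and $|J'|=2s+1$, gives $m\ge2s$. Thus the cap alone saves nothing.

## 5 Concluding remarks

For $0<d<su$, we have determined how many measurements identify the feasible set of (1.1). The number is $2s-\lceil d/u\rceil$ for linear maps when $n$ is large. It is $\max\{2s-\lfloor d/u\rfloor-2,\ 2s-2\lceil d/u\rceil+1\}$ for continuous maps when $n\ge2s+1$. Nonnegativity plays no part in the linear count.

Three questions remain. First, our $n_0$ is a Ramsey number, and we do not know the true threshold. Second, the fast decoder and the polynomial stability bound are proved for different matrices, and it would be useful to have both for one matrix. Third, the exponent $C$ given by our proof grows at least exponentially with $s$. The results therefore describe the limits of the model, and we do not claim that APGT attains them.
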